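\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,parskip,booktabs}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par}
\newcommand{\one}{\mathbbm{1}}

\title{Decision-Relevant Partitions:\\A Short Proof by Adding Up the Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A principal who consults an expert would like the possible outcomes grouped as coarsely as her decision allows. Hudson, Sosis and Petrov showed that one agent cannot be paid to supply such a grouping, while several jointly scored agents can. They give four mechanisms and work out equilibrium play separately in each. We prove all four guarantees by one method: an agent who is shown anything but a desired partition can secure a surplus, and the scores add up to too little to keep paying it. The mechanisms and hypotheses are unchanged. The proof covers mixed strategies, extends the two-agent guarantees to every Nash equilibrium, and bounds the number of off-target reports in the memoryless mechanisms. The method also applies when predictions are elicited with the partition. There we show that one clause of the original statement fails, and we prove a corrected version.
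\end{abstract}

\section{Introduction}

Before an expert can attach probabilities to outcomes, somebody has to decide which outcomes to tell apart. Too many distinctions waste the decision maker's attention, and too few can lead her to the wrong action.

Table~\ref{tab:example} gives an example. A shipper chooses between her usual carrier ($a_1$) and a new one ($a_2$). She values the outcomes ``on time'', ``late'' and ``lost'' at $10$, $8$ and $0$. Their probabilities are $(0.5,0.5,0)$ under $a_1$ and $(0.7,0.1,0.2)$ under $a_2$. Told nothing, she keeps $a_1$, which is correct but fragile: learning only the chance of punctual delivery would make her switch. Once she knows the chance of loss, no further detail moves her.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Partition & $EU(a_1)$ & $EU(a_2)$ & Decision\\
\midrule
All three outcomes & 9.0 & 7.8 & $a_1$\\
Lost or not & 9.0 & 7.2 & $a_1$\\
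On time or not & 7.0 & 8.2 & $a_2$\\
One cell & 6.0 & 6.0 & $a_1$\\
\bottomrule
\end{tabular}
\caption{Expected utilities when outcomes within a cell are treated as equally likely. Ties go to $a_1$.}
\label{tab:example}
\end{table}

She might therefore ask for a simplest partition whose decision survives all refinement, or for a simplest one whose decision agrees with full information. \citet{hsp}, henceforth HSP, call these two sets of partitions $\Pi^*$ and $\Pi^{*+}$. Their main result is that each set can be elicited from two or more agents (their Theorems 3.2--3.5), although neither can be elicited from one (their Theorem 3.1).

\subsection{Our Contribution}

We give a simpler proof of this result. HSP treat their two-agent mechanisms by two backward inductions. They treat their memoryless mechanisms by two longer case analyses of which reports can follow which in equilibrium.

We do not determine how play moves from one partition to the next. We bound each agent's score from below by an explicit deviation and compare these bounds with the total paid out. With two agents the total is zero, so the second agent is never shown an undesired partition. In the memoryless mechanisms the total telescopes to at most $5$, so only finitely many agents are shown one. Both arguments handle $\Pi^*$ and $\Pi^{*+}$ together.

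The saving is smallest for the second opinion mechanism, whose original proof is already short and which here needs no argument of its own. It is largest for the memoryless mechanisms. For these we also construct an equilibrium, a step that the original proofs leave implicit.

HSP's Theorem 3.7 adapts the main result to predictions that must themselves be elicited. Our method proves its conclusion about partitions without their convergence condition. Its claim that the best action is taken in every Nash equilibrium is false as stated, so we give a counterexample and a corrected statement.

\subsection{Literature Review}

The model, the mechanisms and the main result are due to HSP, and we know of no proof other than theirs. The deviations we use (repeat the last report, overturn it, reveal everything, or report a desired partition) all occur in their proofs. What we change is the way these are combined. The impossibility proof, included for completeness, is a condensed form of their proof of Theorem 3.6.

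Pinning down a zero-sum game by what each side can guarantee goes back to \citet{vonneumann}. \citet{hudson} starts from the value of a zero-sum game to elicit conditional predictions, which overcomes the single-agent impossibility of \citet{othman}. Bounding the cost of a sequence of reports by a telescoping sum is familiar from the market scoring rules of \citet{hanson}.

\citet{milgrom} and \citet{lipman} show how informed parties with opposed interests correct each other's omissions. Announcements that go unchallenged in equilibrium are central to \citet{moore}, and \citet{irving} propose debate for overseeing AI systems. General existence theorems for infinite games are given by \citet{fudenberg} and \citet{leroux}. We use a pigeonhole argument instead, which keeps the agents' memory short.

\section{Model}

Let $\mathcal A$ be a finite set of actions with a metric $d$, and fix a threshold $\delta>0$. Until Section~\ref{sec:predictions}, we fix a finite partition $\Pi_\Omega$ of the outcome set $\Omega$ and a prediction $P$, consisting of one distribution on $\Pi_\Omega$ for each action. A \emph{partition} means a coarsening of $\Pi_\Omega$. Summing $P$ over the cells of $\Pi$ gives $P_\Pi$, on which the principal would choose the action $D(P_\Pi)$. The decision rule $D$ is arbitrary.

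The \emph{simplicity} $S(\Pi)\in[0,1]$ may depend on $P$, and it decreases strictly under strict refinement. Agents know all these data and maximize their expected scores.

We say that $\Pi'$ \emph{overturns} $\Pi$ if $\Pi'$ refines $\Pi$ and $d(D(P_\Pi),D(P_{\Pi'}))\ge\delta$. The mechanisms come in two versions, and a partition is called \emph{sound}
\begin{itemize}
\item in the \emph{second opinion} version, if no partition overturns it;
\item in the \emph{rebuttal} version, if $\Pi_\Omega$ does not overturn it.
\end{itemize}
In both versions $\Pi_\Omega$ is sound. Let $m$ be the greatest simplicity of a sound partition. A \emph{target} is a sound partition of simplicity $m$. The set of targets is $\Pi^*$ in the first version and $\Pi^{*+}$ in the second.

For a sequence of reports $\Pi_i$, we write $S_i=S(\Pi_i)$, and $\one_{i,j}$ indicates that $\Pi_j$ overturns $\Pi_i$. In a subgame perfect equilibrium (SPE), play is optimal after every history of reports. Strategies may be mixed, in which case statements about equilibrium play hold with probability one.

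\section{Mechanisms and Results}

\subsection{Simplifying Predictions}

Suppose first that a lone agent is paid by a fixed function of its report, the action taken and the outcome. The report is a partition, with a prediction that is either given or chosen by the agent. Assume that there are at least two partitions, and two actions at distance at least $\delta$.

\begin{theorem}[HSP, Theorems 3.1 and 3.6]\label{thm:one}
No single-agent score ensures, for all beliefs and decision rules, that an optimal report exists and that every optimal report names a partition in $\Pi^*$. The same holds for $\Pi^{*+}$.
\end{theorem}

All proofs are in Appendix~\ref{app}. The obstacle is that a score which rewards saying nothing when nothing matters also rewards it when something does.

In the \emph{second opinion mechanism}, agent 1 reports $\Pi_1$ and agent 2 reports a refinement $\Pi_2$, possibly equal to $\Pi_1$. Agent 1 receives
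\[
u=2S_1-S_2-4\cdot\one_{1,2}.
\]
In the \emph{rebuttal mechanism}, agent 1 goes on to report a refinement $\Pi_3$ of $\Pi_2$, and receives
\[
u=4S_1-2S_2+S_3+4\cdot\one_{1,2}(1-\one_{1,3})-8\cdot\one_{1,3}.
\]
In both, agent 2 receives $-u$.

\begin{theorem}[HSP, Theorems 3.2 and 3.3, extended to Nash equilibria]\label{thm:two}
Both two-agent mechanisms have an SPE. In every Nash equilibrium, $\Pi_1$ is a target and every later report equals $\Pi_1$.
\end{theorem}

Agent 1 secures a certain score by opening with a target. Agent 2 can hold it to that score, and does strictly better when shown anything else. As the scores sum to zero, agent 2 is never shown anything else.

\subsection{Memoryless Elicitation}

Now start from an arbitrary partition $\Pi_0$, and let agents $1,2,\dots$ each report one partition in turn. Reports need not be refinements. The game ends as soon as $\Pi_i=\Pi_j$ for some $j<i$ with $S_j=S_{j+1}=\dots=S_i$.

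Let $r_i$ indicate that $\Pi_i$ \emph{restores} the earlier decision: $\Pi_{i-1}$ overturns $\Pi_{i-2}$, and $\Pi_i$ refines $\Pi_{i-1}$ without overturning $\Pi_{i-2}$. An indicator that mentions a nonexistent report is zero. HSP's two \emph{memoryless mechanisms} give agent $i$ the score
\begin{equation}\label{eq:score}
u_i=S_i-S_{i-1}+B_i-B_{i+1},
\qquad
B_i=\begin{cases}
\one_{i-1,i}\,(2+S_{i-1}+S_i)&\text{(second opinion)},\\
2(\one_{i-1,i}+r_i)&\text{(rebuttal)}.
\end{cases}
\end{equation}
Written this way, the \emph{bonus} $B_i$ is a transfer to agent $i$ from its predecessor.

\begin{theorem}[HSP, Theorems 3.4 and 3.5]\label{thm:many}
Both memoryless mechanisms have an SPE. In every SPE the game ends, and the last report is a target.
\end{theorem}

Every agent can score zero by repeating what it is shown. An agent shown a non-target can make a profit, by overturning it if it is unsound and by simplifying it otherwise. The transfers cancel, so only a bounded amount of profit is available, and non-targets must stop appearing.

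\subsection{Eliciting Simplified Predictions}\label{sec:predictions}

Finally, suppose that no prediction is given. The set $\Omega$ may be infinite, any finite partition into events may be reported, and the agents share beliefs $\mu$. Soundness is meant in the second opinion sense, with $P=\mu$. We need only the first of HSP's two conditions.

\begin{condition}\label{cond}
Simplicity does not depend on the prediction, and it attains a maximum $m$ over sound partitions.
\end{condition}

In the \emph{zero-sum second opinion mechanism}, agent 1 opens with $\Pi_1$ and a prediction $P^1$ on it. Agent 2 answers with a refinement $\Pi_2$ and a prediction $Q^2$ on it. If $\Pi_2\ne\Pi_1$, agent 1 then gives a prediction $Q^1$ on $\Pi_2$. Otherwise $Q^1=P^1$.

As in \citet{hudson}, the principal breaks ties in a fixed way, so on each partition she strictly ranks the pairs $(a,q_a)$ of an action and a distribution. The rule $D(Q)$ selects the action of the best pair in $Q$. She takes the action $\tilde a$ of the best pair in $Q^1$ or $Q^2$. We write $a^*=D(\mu_{\Pi_1})$.

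Let $s$ be a finite-valued strictly proper scoring rule, so that $L(p,q)=E_{\omega\sim p}[s(p,\omega)-s(q,\omega)]$ is positive unless $p=q$. Agent 1 receives from agent 2 the amount
\[
2S_1-S_2-4J+\alpha\,[s(q^1_{\tilde a},\omega)-s(q^2_{\tilde a},\omega)].
\]
Here $J$ indicates that $\Pi_2\neq\Pi_1$ and $d(D(P^1),D(Q^2))\ge\delta$. The weight is $\alpha=1$ if $D(Q^1)=D(Q^2)$, and otherwise $\alpha=8/\min\{L(q^1_{\tilde a},q^2_{\tilde a}),L(q^2_{\tilde a},q^1_{\tilde a})\}$.

\begin{theorem}[HSP, Theorem 3.7, corrected]\label{thm:pred}
Under Condition~\ref{cond}, there is a Nash equilibrium with truthful predictions, in which either agent would lose by misreporting for $a^*$. In every pure Nash equilibrium:
\begin{enumerate}
\item[(i)] $\Pi_2=\Pi_1\in\Pi^*$, $D(P^1)=a^*$, and agent 1 is truthful for $a^*$;
\item[(ii)] each agent has a best response that is truthful for all actions;
\item[(iii)] either $\tilde a=a^*$ and both agents are truthful for it, or both agents misreport for $\tilde a$.
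\end{enumerate}
\end{theorem}

The proof follows that of Theorem~\ref{thm:two}, since truthful prediction preserves both agents' guarantees. HSP assert that the first alternative in (iii) always holds. It does hold if either agent is truthful for $\tilde a$, but two lies can cancel.

\begin{proposition}\label{prop}
There is an instance with two actions and two outcomes that has a pure Nash equilibrium with $\tilde a\ne a^*$.
\end{proposition}

\section{Extensions}

The proof of Theorem~\ref{thm:many} is quantitative. If distinct values of $S$ differ by at least $\varepsilon\in(0,1]$, then on average at most $5/\varepsilon$ agents are shown a non-target. For $n$ outcomes and $S(\Pi)=1-|\Pi|/n$, this is $5n$, although the number of partitions is superexponential in $n$.

The proof also shows how much agents need to see. In the second opinion version, our equilibrium and all our deviations use only $\Pi_{i-1}$, and the lower bounds hold whatever later agents do. The conclusion therefore holds in every Nash equilibrium, even if earlier reports are hidden.

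In the rebuttal version, our equilibrium also uses $\Pi_{i-2}$, which enters agent $i$'s score. This cannot be avoided. Take four outcomes and the discrete metric with $\delta=1/2$, and let the decision be $a_1,a_2,a_1,a_3$ on partitions with $1,2,3,4$ cells. Show agent $i$ a two-cell partition. Reporting $\Pi_\Omega$ gives $B_i-B_{i+1}=2$ and beats every report without a bonus. In an SPE, a three-cell refinement is answered by $\Pi_\Omega$, so it gives $B_i-B_{i+1}=2$ if $\Pi_{i-2}=\{\Omega\}$ and $0$ otherwise. The agent thus reports three cells exactly when $\Pi_{i-2}=\{\Omega\}$.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

\begin{thebibliography}{99}

\bibitem[Fudenberg and Levine(1983)]{fudenberg}
D.~Fudenberg and D.~Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. \emph{Journal of Economic Theory}, 31:251--268, 1983.

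\bibitem[Hanson(2003)]{hanson}
R.~Hanson. Combinatorial information market design. \emph{Information Systems Frontiers}, 5:107--119, 2003.

\bibitem[Hudson(2025)]{hudson}
R.~Hudson. Joint scoring rules: Zero-sum competition avoids performative prediction. arXiv:2412.20732, 2025.

\bibitem[Hudson et~al.(2026)]{hsp}
R.~Hudson, B.~Sosis, and A.~Petrov. Decision-relevant predictions: Attention management with joint scoring rules. arXiv:2611.41843, 2026.

\bibitem[Irving et~al.(2018)]{irving}
G.~Irving, P.~Christiano, and D.~Amodei. AI safety via debate. arXiv:1805.00899, 2018.

\bibitem[Kuhn(1953)]{kuhn}
H.~W. Kuhn. Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}, pages 193--216. Princeton University Press, 1953.

\bibitem[Le~Roux and Pauly(2014)]{leroux}
S.~Le~Roux and A.~Pauly. Equilibria in multi-player multi-outcome infinite sequential games. arXiv:1401.3325, 2014.

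\bibitem[Lipman and Seppi(1995)]{lipman}
B.~L. Lipman and D.~J. Seppi. Robust inference in communication games with partial provability. \emph{Journal of Economic Theory}, 66:370--405, 1995.

\bibitem[Milgrom and Roberts(1986)]{milgrom}
P.~Milgrom and J.~Roberts. Relying on the information of interested parties. \emph{RAND Journal of Economics}, 17:18--32, 1986.

\bibitem[Moore and Repullo(1988)]{moore}
J.~Moore and R.~Repullo. Subgame perfect implementation. \emph{Econometrica}, 56:1191--1220, 1988.

\bibitem[Othman and Sandholm(2010)]{othman}
A.~Othman and T.~Sandholm. Decision rules and decision markets. In \emph{Proceedings of AAMAS}, 2010.

\bibitem[von Neumann(1928)]{vonneumann}
J.~von Neumann. Zur Theorie der Gesellschaftsspiele. \emph{Mathematische Annalen}, 100:295--320, 1928.

\end{thebibliography}

\appendix
\section{Appendix A: Proofs}\label{app}

\begin{restated}{Theorem~\ref{thm:one}}
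No single-agent score ensures, for all beliefs and decision rules, that an optimal report exists and that every optimal report names a partition in $\Pi^*$. The same holds for $\Pi^{*+}$.
\end{restated}

\begin{proof}
Suppose some score does, and fix the beliefs. Take actions with $d(a_1,a_2)\ge\delta$, labeled so that the report $\{\Omega\}$ earns at least as much in expectation under $a_1$ as under $a_2$. If $D$ always chooses $a_2$, then $\{\Omega\}$ is the only target, so it is optimal. Change $D$ to choose $a_1$ on $\{\Omega\}$. That report is still optimal, since its score has not fallen and no other score has changed. But it is now unsound in both versions.
\end{proof}

\begin{restated}{Theorem~\ref{thm:two}}
Both two-agent mechanisms have an SPE. In every Nash equilibrium, $\Pi_1$ is a target and every later report equals $\Pi_1$.
\end{restated}

\begin{proof}
Every finite game of perfect information has an SPE \citep{kuhn}. Let $c=1$ for second opinion and $c=3$ for rebuttal. Each agent has a guarantee.

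(a) \emph{Agent 2 can force $u\le cS_1$ if $\Pi_1$ is sound, and $u<0$ if not.} It repeats a sound partition and overturns an unsound one. In the rebuttal version it overturns with $\Pi_\Omega$, which forces $\Pi_3=\Pi_\Omega$.

(b) \emph{If $\Pi_1$ is sound, agent 1 can force $u\ge cS_1+(S_1-S_2)$.} For second opinion this is automatic. For rebuttal, it reports $\Pi_3=\Pi_2$ if $\one_{1,2}=0$, giving equality. Otherwise it reports $\Pi_\Omega$, giving $u\ge4S_1-2S_2+4$.

In a Nash equilibrium $E[u]\ge cm$ by (b), as agent 1 could open with a target. Agent 2 could use (a), so $\Pi_1$ is a target and $E[u]=cm$. Agent 1 could keep its opening and use (b), so $E[S_1-S_2]\le0$, which means $\Pi_2=\Pi_1$. In the rebuttal version we now have $u\le2m+S_3$ and $E[u]=3m$, so $\Pi_3=\Pi_1$.
\end{proof}

\begin{restated}{Theorem~\ref{thm:many}}
Both memoryless mechanisms have an SPE. In every SPE the game ends, and the last report is a target.
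\end{restated}

\begin{proof}
A nonzero bonus $B_i$ lies in $[2,4]$ and requires $\Pi_i$ to refine $\Pi_{i-1}$ strictly. Hence a \emph{level} report, meaning one with $S_i=S_{i-1}$, scores at most $0$. Repeating $\Pi_{i-1}$ ends the game and scores exactly $0$. Choose $\varepsilon\in(0,1]$ no larger than any gap between distinct values of $S$, and fix an SPE.

\emph{An agent $i$ who is shown a non-target expects at least $\varepsilon$.} If $\Pi_{i-1}$ is unsound, the agent can overturn it. For second opinion this scores either $2+2S_i$ or, if overturned in turn, $S_i-S_{i+1}\ge\varepsilon$. For rebuttal it uses $\Pi_\Omega$. Since no bonus can follow $\Pi_\Omega$, for any agent $k$,
\begin{equation}\label{eq:top}
\text{$\Pi_\Omega$ with a bonus scores at least $2-S_{k-1}$, and a report without a bonus at most $1-S_{k-1}$.}
\end{equation}
So overturning with $\Pi_\Omega$ scores at least $1$.

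If $\Pi_{i-1}$ is sound, the agent can report a target and score $m-S_{i-1}\ge\varepsilon$, provided that $B_{i+1}=0$. The target is simpler than $\Pi_{i-1}$, so it does not overturn it, and $r_{i+1}=0$. Agent $i+1$ can thus earn a bonus only by overturning the target. For second opinion this is impossible. For rebuttal it earns $B_{i+1}=2$, but agent $i+2$ could then restore with $\Pi_\Omega$, and so takes some bonus by \eqref{eq:top}. Agent $i+1$ would score at most $S_{i+1}-S_i<0$, which is worse than repeating. This proves the claim.

\emph{The game ends at a target.} The scores \eqref{eq:score} telescope:
\[
u_1+\dots+u_n=S_n-S_0+B_1-B_{n+1}\le5.
\]
Every agent who moves expects at least $0$, so the expected number shown a non-target is at most $5/\varepsilon$. With probability one, that number is finite. Play cannot continue forever among targets, since they are finitely many and equally simple. So the game ends, with $\Pi_i=\Pi_j$ and $S_j=\dots=S_i$ for some $j<i$. Agent $j+1$ chose a level report, worth at most $0$. By the claim, $\Pi_j$ is a target.

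\emph{An SPE exists.} A \emph{rule} chooses $\Pi_i$ as a function of $\Pi_{i-1}$ for second opinion, and of $(\Pi_{i-2},\Pi_{i-1})$ for rebuttal, where agent 1 uses $(\Pi_0,\Pi_0)$. Suppose an agent's successor follows the rule $f$. No level report beats repeating. Any other report leaves the game running, so its score depends on the past only through the arguments of a rule. The agent therefore has a rule $\Phi(f)$ that is optimal after every history. There are finitely many rules, so $\Phi$ has a cycle. Going around it backwards gives rules $f_1,f_2,\dots$ with $f_i=\Phi(f_{i+1})$ for all $i$, and these form an SPE.
\end{proof}

This completes the proof of the main result. The remaining two proofs concern elicited predictions.

\begin{restated}{Theorem~\ref{thm:pred}}
Under Condition~\ref{cond}, there is a Nash equilibrium with truthful predictions, in which either agent would lose by misreporting for $a^*$. Every pure Nash equilibrium satisfies (i)--(iii).
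\end{restated}

\begin{proof}
If $q^1_{\tilde a}=q^2_{\tilde a}$, the best pair belongs to both predictions, so $D(Q^1)=D(Q^2)=\tilde a$. In particular, $\alpha$ is well defined. Put $\ell_i=L(\mu_{\tilde a},q^i_{\tilde a})$, computed on $\Pi_2$. Agent 1's expected score is
\[
u=2S_1-S_2-4J+\alpha(\ell_2-\ell_1).
\]
An agent whose $Q^i$ is truthful gains at least $0$ from the last term, and at least $8$ if $D(Q^1)\ne D(Q^2)$. Its gain is positive if the other agent misreports for $D(\mu_{\Pi_2})$, because either the two decisions differ or that action is taken. Call an opening \emph{good} if $\Pi_1$ is sound and $D(P^1)=a^*$.

(a) Let agent 2 predict truthfully. Let it overturn $\Pi_1$ if $\Pi_1$ is unsound and $D(P^1)=a^*$, and keep $\Pi_1$ otherwise. After a good opening $u\le S_1$, strictly if agent 1 misreports for $a^*$. After any other opening $u\le 2-4$ or $u\le1-8$.

(b) After a good opening, a truthful $Q^1$ gives $u\ge2S_1-S_2$. Indeed, soundness gives $d(a^*,D(Q^1))<\delta$. So $J=1$ implies $D(Q^1)\neq D(Q^2)$, and the gain of $8$ covers the fine.

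Thus agent 1 secures $m$ by opening with a target and always predicting truthfully, while (a) holds it to $m$. These strategies form a Nash equilibrium, in which misreporting for $a^*$ loses by the first paragraph. Every Nash equilibrium has value $m$, so these strategies are best responses in each one, which is (ii).

In a pure equilibrium, (a) shows that the opening is good, has $S_1=m$, and is truthful for $a^*$. If agent 2 refined strictly, (b) would let agent 1 earn more than $m$. This gives (i). Now $u=m$ reads $\ell_1=\ell_2$. If both are positive, both agents misreport for $\tilde a$. If both vanish, both are truthful for $\tilde a$, and so $\tilde a=D(Q^1)=a^*$.
\end{proof}

\begin{restated}{Proposition~\ref{prop}}
There is an instance with two actions and two outcomes that has a pure Nash equilibrium with $\tilde a\ne a^*$.
\end{restated}

\begin{proof}
Let $a_1$ and $a_2$ succeed with probabilities $(\frac12,\frac14)$. The principal prefers a higher chance of success and breaks ties toward $a_2$, including on $\{\Omega\}$. Use the discrete metric with $\delta=\frac12$, a simplicity based on cardinality, and the quadratic score, for which $L(p,q)=(p-q)^2$. Condition~\ref{cond} holds. So does HSP's second condition, that decisions converge along chains of refinements, because $\Omega$ is finite. The only target is the two-cell partition, and on it $a^*=a_1$.

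Let agent 1 open with that partition and predict $(\frac12,0)$. Let agent 2 answer this opening with $(\frac12,\frac12)$, and every other opening as in (a) of the previous proof. Then $\tilde a=a_2$ and $\ell_1=\ell_2=\frac1{16}$, so $u=m$.

By (a), agent 1 cannot gain by deviating. Agent 2 has no strict refinement available. If its prediction leads to $a_1$, then $\ell_1=0\le\ell_2$. If it leads to $a_2$, it must give $a_2$ a success probability of at least $\frac12$, so $\ell_2\ge\frac1{16}=\ell_1$. Hence agent 2 cannot gain either.
\end{proof}

\end{document}
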